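\documentclass[review]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\E{\mathbb{E}}
\newcommand\x{\mathbf{x}}
\newcommand\w{\mathbf{w}}
\newcommand\Cn{\mathcal{C}_n}
\newtheorem{thm}{Theorem}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Generalisation Bound for $\ell_p$ Slack Norm SVDD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\ell_p$ slack norm support vector data description (SVDD) of Arashloo comes with a bound on the probability that a test object violates the learned hypersphere by more than a margin. The original proof combines three general theorems on Rademacher complexities with a Lipschitz estimate for the loss. In this study, we give a direct proof, under the same bounds on the solution and with the same constants. A tangent line disposes of the exponent $p$, and a single exchange argument does the work of both symmetrisation and contraction. Beyond elementary probability, only McDiarmid's inequality is quoted.

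The proof accounts for the dependence of the radius on the training set, which the original argument leaves aside. It also yields a bound whose complexity term is linear in $p$ and free of the radius.
\end{abstract}
\end{frontmatter}

\section{Introduction}
In one-class classification, a description of a target class is learned so that objects which do not fit it can be flagged. The SVDD method \cite{Tax} uses a hypersphere in a kernel feature space as the description and charges each training object for its slack, i.e.\ the amount by which it falls on the wrong side. Arashloo \cite{Ara} proposed to charge the $p$th power of the slack, $p\geq1$. The main theorem of that work \cite[Theorem 2]{Ara} bounds the test error by the sum of a slack term, a complexity term and a confidence term.

The loss in this problem is a monotone function of the signed distance to the boundary, a property that the Rademacher analysis does not use. In this work, we show that monotonicity allows one to pass in a single step from the loss to a linear function of the centre, after which a variance computation suffices.

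\subsection{Contributions}
\begin{itemize}
\item We prove a comparison inequality for monotone losses in a few lines. It replaces symmetrisation and contraction, and for linear functions it costs a factor of $\sqrt2$ where they cost $2$;
\item We deduce the bound of \cite{Ara} for all $p\geq1$, all bounded kernels and both labels, uniformly over the centre and the radius;
\item And we show that the factor $(B^2+3B_\kappa^2+R^2)^{p-1}$ in that bound may be replaced by $\upsilon^{p-1}$, where $\upsilon$ is the margin.
\end{itemize}

\subsection{Organisation}
Section \ref{lit} discusses earlier proofs and the ideas borrowed from them. Section \ref{meth} fixes the setting and introduces two tools. The theorem is stated and proved in Section \ref{geb}, which ends with a discussion of its hypotheses. Conclusions are drawn in Section \ref{conc}.

\section{Prior work}
\label{lit}
Margin bounds of the present type are usually derived through Rademacher complexities \cite{KP,BM}: one replaces the error indicator by a ramp, symmetrises with a ghost sample, and removes the ramp by the contraction principle \cite[Theorem 4.12]{LT}. Shawe-Taylor and Cristianini \cite[Chapter 7]{STC} treat the soft hypersphere with $p=1$ and positive objects in this way. The work in \cite{Ara} extends the analysis to general $p$ by quoting from \cite{STC} a uniform deviation theorem, a contraction theorem and a complexity bound for kernel classes. Later variants of the method \cite{Ara2,Ara3} are also analysed through Rademacher complexities.

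Other techniques give sharper rates for half-spaces. Larsen and Schalburg \cite{LS} obtain an asymptotically tight margin bound, and Hanneke and Kontorovich \cite{HK} a sharp bound for the hard-margin SVM without intercept. These arguments are considerably longer and do not provide the constants of \cite{Ara}.

Our comparison inequality is closest to the proofs of contraction that treat one coordinate at a time using a pair of maximisers \cite{MZ,Mau}, and we borrow that scheme. The difference is that we apply it to the empirical process itself, with no prior symmetrisation. A contraction principle that avoids symmetrisation in another setting, that of centred scalar coefficients with a tail bound, appears in \cite{KC}. The weights we use are those of the double-or-nothing bootstrap (see e.g.\ \cite{OE}). For the radius, we use the classical reduction of an empirical distribution function to a random walk by means of random signs.

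\section{Methodology}
\label{meth}
\subsection{Preliminaries}
Let $X_i=(\x_i,y_i)$, $1\leq i\leq n$, be independent copies of a labelled object $X=(\x,y)$ with $y\in\{-1,+1\}$. We write $P$ for the law of $X$, $Pu=\int u\,dP$ and $P_nu=\frac1n\sum_iu(X_i)$. The kernel is $\kappa(\x,\x')=\langle\phi(\x),\phi(\x')\rangle\leq B_\kappa^2$, where $\phi$ is a measurable map into a separable Hilbert space. For a centre $\w$, put $f(\x)=\norm{\phi(\x)-\w}^2$. The method of \cite{Ara} solves
\begin{align}
\nonumber&\min_{\w,R,\boldsymbol\zeta}\ R^2+c_1\sum_{y_i=1}\zeta_i^p+c_2\sum_{y_i=-1}\zeta_i^p\\
&\text{s.t. }\ y_i\big(f(\x_i)-R^2\big)\leq\zeta_i,\quad\zeta_i\geq0,\quad\forall i.
\label{primal}
\end{align}
A triple $(\w,R,\boldsymbol\zeta)$ that meets these constraints is called \emph{feasible}. The analysis in \cite{Ara} relies on two bounds on the solution: $\norm{\w}\leq B$ for a fixed constant $B$, and
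\begin{align}
f(\x)\leq B^2+3B_\kappa^2,\quad\forall\x.
\label{range}
\end{align}
We work under the same two bounds. The second is needed only for very large margins and is examined in Section \ref{diss}.

\subsection{Tangent loss}
Let $g(s)=\min\{1,\max\{0,s\}\}$ and $z_+=\max\{0,z\}$. The convex function $z_+^p$ is non-negative and lies above its tangent $1+p(z-1)$ at $z=1$. Hence
\begin{align}
\mathbf{1}\{z>1\}\leq g\big(1+p(z-1)\big)\leq z_+^p,\quad\forall z\in\mathbb{R}.
\label{tangent}
\end{align}
Since $g$ is non-decreasing and $1$-Lipschitz, we also have
\begin{align}
g(s')-g(s)\leq s'-\min\{s,s'\},\quad\forall s,s'\in\mathbb{R}.
\label{mono}
\end{align}

\subsection{Double-or-nothing complexity}
Let $\epsilon_1,\dots,\epsilon_n$ be independent of each other and of the sample, each equal to $0$ or $2$ with probability $1/2$. For a class $\mathcal{U}$ of real functions of $X$, define
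\begin{align}
\Cn(\mathcal{U})=\E\sup_{u\in\mathcal{U}}\frac1n\sum_i\big(Pu-\epsilon_iu(X_i)\big).
\end{align}
The class of sums $u+v$ satisfies $\Cn(\mathcal{U}+\mathcal{V})=\Cn(\mathcal{U})+\Cn(\mathcal{V})$, and a class with one element has complexity zero. All classes below consist of uniformly bounded measurable functions that depend continuously on a parameter in a separable metric space. They may therefore be replaced by countable subclasses, and all suprema are measurable.

\section{Generalisation error bound}
\label{geb}
We begin with the complexity of linear functions.
\begin{thm}
\label{lin}
If $\psi$ takes values in the feature space and $\norm{\psi(X)}\leq K$, then the class $\mathcal{U}=\{\langle\w,\psi\rangle:\norm{\w}\leq B\}$ satisfies $\Cn(\mathcal{U})\leq\sqrt2BK/\sqrt n$.
\end{thm}
\noindent\textbf{Proof}\\
The supremum equals $\frac Bn\norm{\sum_i(P\psi-\epsilon_i\psi(X_i))}$. The summands are independent and centred, with second moments at most $\E\norm{\epsilon_i\psi(X_i)}^2\leq2K^2$. The expected norm of their sum is thus at most $\sqrt{2n}K$. $\square$

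\medskip
The main theorem follows. Eq.~\ref{PoE} is the bound of \cite[Theorem 2]{Ara}.
\begin{thm}
\label{main}
Fix $p\geq1$, $B\geq0$, $\upsilon>0$ and $\Delta\in(0,1)$. With probability greater than $1-\Delta$ over the sample, every feasible triple with $\norm{\w}\leq B$ satisfies
\begin{align}
P\big[y(f(\x)-R^2)>\upsilon\big]\leq\frac{\norm{\boldsymbol\zeta}_p^p}{n\upsilon^p}+\frac{4pBB_\kappa}{\upsilon\sqrt n}+3\sqrt{\frac{\ln(2/\Delta)}{2n}}.
\label{sharp}
\end{align}
Put $M=B^2+3B_\kappa^2+R^2$. On the same event, every such triple for which either Eq.~\ref{range} holds or $\upsilon\leq M$ satisfies
\begin{align}
P\big[y(f(\x)-R^2)>\upsilon\big]\leq\frac{\norm{\boldsymbol\zeta}_p^p}{n\upsilon^p}+\frac{4pBB_\kappa}{\upsilon^p\sqrt n}M^{p-1}+3\sqrt{\frac{\ln(2/\Delta)}{2n}}.
\label{PoE}
\end{align}
\end{thm}

Three further statements are used in the proof. The first is quoted.
\begin{thm}[McDiarmid \cite{McD}]
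\label{mcd}
Suppose that $Z=Z(X_1,\dots,X_n)$ changes by at most $1/n$ when one argument is changed. Then $\Pr[Z>\E Z+s]\leq e^{-2ns^2}$ for all $s>0$.
\end{thm}

The second is the comparison inequality.
\begin{thm}
\label{comp}
For a countable, uniformly bounded class $\mathcal{U}$,
\begin{align}
\E\sup_{u\in\mathcal{U}}\,(P-P_n)(g\circ u)\leq\Cn(\mathcal{U}).
\end{align}
\end{thm}
\noindent\textbf{Proof}\\
By monotone convergence we may take $\mathcal{U}$ to be finite. Multiply both sides by $n$ and replace the summands $P(g\circ u)-g(u(X_i))$ by $Pu-\epsilon_iu(X_i)$, one index at a time. Given the variables with other indices, the remaining summands add up to a fixed function $F(u)$. It is therefore enough to show that
\begin{align}
\E\max_u\big[F(u)+P(g\circ u)-g(u(X))\big]\leq\E\max_u\big[G(u)-\epsilon u(X)\big],
\label{step}
\end{align}
where $G(u)=F(u)+Pu$ and $\epsilon$ is uniform on $\{0,2\}$ and independent of $X$.

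Let $U$ be the maximiser on the left, with ties broken in a fixed order. Let $U'$ have the law of $U$ and be independent of $X$. Then $\E P(g\circ U)=\E g(U'(X))$ and $\E PU=\E U'(X)$. Using Eq.~\ref{mono}, the left side of Eq.~\ref{step} is
\begin{align*}
\E\big[F(U)+g(U'(X))-g(U(X))\big]
&\leq\E\big[G(U)-\min\{U(X),U'(X)\}\big]\\
&=\tfrac12\E\big[G(U)+G(U')-2\min\{U(X),U'(X)\}\big]\\
&\leq\tfrac12\max_uG(u)+\tfrac12\E\max_u\big[G(u)-2u(X)\big].
\end{align*}
In the last step, the minimum is grouped with whichever of $U,U'$ attains it. The last line is the right side of Eq.~\ref{step}. $\square$

\medskip
The third statement is needed only because the hypersphere has a learned offset.
\begin{thm}
\label{off}
Let $a$ be a measurable real function of $X$, let $\lambda<\mu$, and let $v_b(X)$ denote $a(X)+yb$ clipped to $[\lambda,\mu]$. The real line can be split into $64$ intervals $I$, not depending on the sample, each of which satisfies
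\begin{align}
\Cn(\{v_b:b\in I\})\leq\frac{17}{64}\cdot\frac{\mu-\lambda}{\sqrt n}.
\end{align}
\end{thm}
\noindent\textbf{Proof}\\
Let $S$ be uniform on $[\lambda,\mu]$ and independent of $X$, and put $T=y(S-a(X))$. Then
\begin{align*}
v_b(X)=\lambda+(\mu-\lambda)\Pr[S\leq a(X)+yb\mid X]=d_y+(\mu-\lambda)\E[y\mathbf{1}\{T\leq b\}\mid X],
\end{align*}
where $d_1=\lambda$ and $d_{-1}=\mu$. As $T$ has no atoms, we can split the line into $64$ intervals with $\Pr[T\in I]=1/64$. Fix one and put $J_b=y\mathbf{1}\{T\in I,\,T\leq b\}$. For $b\in I$, the function $v_b$ differs from $(\mu-\lambda)\E[J_b\mid X]$ by a function independent of $b$. It thus suffices to bound the complexity $C$ of the class $\{\E[J_b\mid X]:b\in I\}$.

Give each $X_i$ an independent copy $S_i$ of $S$, and define $T_i$ and $J_{b,i}$ accordingly. The variables $\sigma_i=1-\epsilon_i$ are independent uniform signs. Let $\mathcal{G}$ record all the $\epsilon_j$ together with those $X_j$ for which $\epsilon_j=2$. Checking the cases $\epsilon_i=0$ and $\epsilon_i=2$ gives
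\begin{align*}
\E J_b-\epsilon_i\E[J_{b,i}\mid X_i]=\E\big[\sigma_i(2J_{b,i}-\E J_b)\mid\mathcal{G}\big].
\end{align*}
By Jensen's inequality and $|\E J_b|\leq1/64$,
\begin{align}
nC\leq2\,\E\sup_{b\in I}\sum_i\sigma_iJ_{b,i}+\frac1{64}\E\Big|\sum_i\sigma_i\Big|.
\label{walk}
\end{align}
Condition on all $(X_i,S_i)$ and list the $m$ indices with $T_i\in I$ in increasing order of $T_i$. Each sum $\sum_i\sigma_iJ_{b,i}$ is then a position of the simple random walk $W_0,\dots,W_m$ with steps $\sigma_iy_i$. The reflection principle, $\Pr[\max_kW_k\geq j]\leq\Pr[|W_m|\geq j]$ for $j\geq1$, shows that its expected maximum is at most $\sqrt m$. Since $\E m=n/64$, Eq.~\ref{walk} gives $nC\leq2\sqrt{n/64}+\sqrt n/64=17\sqrt n/64$. $\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}}\\
Put $z=y(f(\x)-R^2)/\upsilon$ and $\ell=g(1+p(z-1))$. By Eq.~\ref{tangent} and feasibility,
\begin{align}
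P[z>1]\leq P\ell\leq\frac{\norm{\boldsymbol\zeta}_p^p}{n\upsilon^p}+(P-P_n)\ell.
\label{red}
\end{align}
Expanding $f$ gives $1+p(z-1)=u_{\w}(X)+a(X)+yb$, where
\begin{align*}
u_{\w}(X)=-\frac{2p}{\upsilon}y\langle\w,\phi(\x)\rangle,\quad a(X)=1-p+\frac p\upsilon y\kappa(\x,\x),\quad b=\frac p\upsilon\big(\norm{\w}^2-R^2\big).
\end{align*}
Here $|u_{\w}|\leq\rho:=2pBB_\kappa/\upsilon$. As $g$ is constant on either side of $[0,1]$, clipping $a+yb$ to $[-\rho,1+\rho]$ leaves $\ell$ unchanged. That is, $\ell=g\circ(u_{\w}+v_b)$, with $v_b$ as in Theorem \ref{off} for $\lambda=-\rho$ and $\mu=1+\rho$.

Let $t=\sqrt{\ln(2/\Delta)/(2n)}$, and for each of the $64$ intervals let
\begin{align*}
Z_I=\sup_{\norm{\w}\leq B,\ b\in I}(P-P_n)\big(g\circ(u_{\w}+v_b)\big).
\end{align*}
Theorem \ref{comp}, followed by Theorems \ref{lin} and \ref{off}, gives
\begin{align}
\E Z_I\leq\frac{\sqrt2\rho}{\sqrt n}+\frac{17}{64}\cdot\frac{1+2\rho}{\sqrt n}\leq\frac{2\rho}{\sqrt n}+\frac t2,
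\label{mean}
\end{align}
because $\sqrt2+17/32<2$ and $17/64<0.29<\frac12\sqrt{(\ln2)/2}$. Since $0\leq g\leq1$, Theorem \ref{mcd} shows that $Z_I>\E Z_I+5t/2$ has probability at most $(\Delta/2)^{25/4}<\Delta/64$. Hence, with probability greater than $1-\Delta$, every $Z_I$ is at most $2\rho/\sqrt n+3t$. Together with Eq.~\ref{red}, this proves Eq.~\ref{sharp}.

If $\upsilon\leq M$, then $1/\upsilon\leq M^{p-1}/\upsilon^p$, and Eq.~\ref{PoE} follows. If $\upsilon>M$ and Eq.~\ref{range} holds, then $|f-R^2|\leq M<\upsilon$, so the left side of Eq.~\ref{PoE} is zero. $\square$

\subsection{Discussion}
\label{diss}
The argument in \cite{Ara} bounds the complexity of the functions $\langle\w,\phi(\x)\rangle$ and does not count the term $\norm{\w}^2-R^2$ of $f-R^2$, although that term depends on the sample. If it is treated as fixed in our proof too, then Theorem \ref{off}, the clipping and the union bound all disappear. What remains is a tangent line, the exchange in Theorem \ref{comp}, a variance and one use of McDiarmid's inequality. For the learned offset, the factor $\sqrt2$ matters. Symmetrisation followed by contraction spends the whole of $2\rho/\sqrt n$ on the centre, whereas Eq.~\ref{mean} has room left to pay for the offset.

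Regarding Eq.~\ref{range}, the centre is written in \cite{Ara} as a feature vector $\phi(\mathcal{O})$, and the estimate is drawn from the boundedness of the kernel. It does hold whenever $\norm{\w}\leq\min\{B,B_\kappa\}$, since $f\leq(\norm{\w}+B_\kappa)^2$. The optimality conditions of \cite{Ara} read $\w=\sum_i\alpha_iy_i\phi(\x_i)$, $\sum_i\alpha_iy_i=1$, $\alpha_i\geq0$ and $\alpha_i(R^2+y_i\zeta_i-f(\x_i))=0$. Multiplying the last of these by $y_i$ and summing gives
\begin{align}
\norm{\w}^2+R^2+\sum_i\alpha_i\zeta_i=\sum_i\alpha_iy_i\kappa(\x_i,\x_i).
\end{align}
The right side is at most $B_\kappa^2$ if all labels are positive, and also if $\kappa(\x,\x)$ is constant. Eq.~\ref{range} is therefore automatic for pure one-class training with any bounded kernel, and for training with negative objects and a normalised kernel, such as the Gaussian kernel used in \cite{Ara}.

With negative objects and an unnormalised kernel, we do not derive Eq.~\ref{range}. In that case Eq.~\ref{sharp} holds for all margins and Eq.~\ref{PoE} for all $\upsilon\leq M$, while for $\upsilon>M$ we retain Eq.~\ref{range} from \cite{Ara} as a hypothesis. No argument based only on feasibility and $\norm{\w}\leq B$ can dispense with it. To see this, let $n=100$, $\Delta=1/2$ and $y=1$, and let $\x$ be uniform on $\{1,\dots,200\}$ with $\phi(\x)=\mathbf{e}_0+\mathbf{e}_{\x}$ for orthonormal $\mathbf{e}_j$. For any sample, choose a set $A$ of $100$ unseen points and take $\w=-5\mathbf{e}_0-\frac1{10}\sum_{j\in A}\mathbf{e}_j$, $R=1$ and $\zeta_i=37$. This triple is feasible, though not optimal. We have $B^2=26$, $B_\kappa^2=2$ and $M=33$, and $f-R^2$ equals $37.2$ on $A$ and $37$ elsewhere. For $\upsilon=37.1$, the left side of Eq.~\ref{PoE} is $1/2$, while the right side tends to $3t<0.26$ as $p\to\infty$.

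\section{Conclusion}
\label{conc}
We gave a direct proof of the generalisation bound for $\ell_p$ slack norm SVDD. The exponent was handled by a tangent line, and the loss was removed by exchanging a maximiser with an independent copy. The saving in the constant was enough to make the bound uniform over the learned radius. The proof also shows that $p$ enters the complexity term only through the ratio $p/\upsilon$.

\end{document}
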